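# Identifying Large Trees from Total Path Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total length of the subtree spanned by randomly chosen points is a standard summary of a large tree. We determine how much of the tree it retains. For every measured real tree that is bounded, or whose distances have finite moments, we show that the tree can be recovered. In the rooted case the one-dimensional distributions of the lengths suffice. In the unrooted case their joint distribution suffices, which proves a conjecture of Greven, Pfaffelhuber and Winter for all such spaces. The analogous statement for populations of trees fails at the usual null hypothesis: we construct a random tree, different from the Brownian Continuum Random Tree, with exactly the same length process. Repeating the sampling within each tree removes this defect and gives a consistent two-sample test.

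## 1. Introduction

A tree with many thousands of leaves is rarely analysed whole. A common reduction is to choose $k$ leaves at random and record the total length of the subtree they span. Ecologists call this number phylogenetic diversity (Faith, 1992). Bharath et al. (2017) made it the basis of $\chi^2$ and $F$ tests for tree-structured data, calibrated by the Brownian Continuum Random Tree (CRT), and proposed carrying the conclusions over to the whole tree. The statistic ignores the shape of the sampled subtree, so three questions arise.

(i) *Rooted trees*: do the distributions of the total length, taken one sample size at a time, determine the tree?

(ii) *Unrooted trees*: does the joint distribution over all sample sizes determine the tree?

(iii) *Populations*: does the joint distribution determine the law of a random tree, and in particular does it single out the CRT?

Greven, Pfaffelhuber and Winter (2013, Theorem 4) answered (ii) positively for ultrametric measure spaces. They conjectured the same for all metric measure spaces satisfying the four-point condition. Evans and Lanoue (2018) considered finite trees with uniformly sampled leaves and settled several families. Lin (2026) recently settled all such finite trees, using three-dimensional marginals. He also showed that the law of a random finite tree need not be determined. For finite trees, (i) goes back to the irreducibility arguments of Gordon and McMahon (1989) and Burghart (2024).

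These results do not cover the CRT and similar limits of large trees, which are neither finite nor ultrametric. Such a tree has infinite total length and dense branch points. There is no polynomial to factor and no first edge at which to begin an induction.

We answer (i) and (ii) positively for arbitrary measured real trees, subject only to a moment condition, and we answer (iii) negatively. The main new tool is a calculus of supports, based on Titchmarsh's convolution theorem, which replaces the degrees of polynomials. The passage from rooted to unrooted trees builds on ideas of Lin, specified in Section 4.

Section 2 fixes notation. Sections 3 and 4 treat rooted and unrooted trees, Section 5 treats tests for populations, and Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2. Notation and technical preliminaries

*Measured trees.* A measured tree is a complete separable real tree $(T,d)$ with a Borel probability measure $\mu$, and possibly a root $\rho$. We require $T$ to be the smallest closed subtree containing the support of $\mu$ and the root. An isomorphism is an isometry preserving the measure and the root. Every metric measure space satisfying the four-point condition spans such a tree (Evans, 2008, Theorem 3.38). Atoms, mass on interior points and infinite degrees are all allowed. An open arc is *bare* if it carries neither mass nor branch points.

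*Total path lengths.* For a finite tuple $Q$ of points, $w(Q)$ is the length of the subtree it spans. With $X_1,X_2,\ldots$ independent of law $\mu$, set
$$L_k=w(\rho,X_1,\ldots,X_k),\qquad W_k=w(X_1,\ldots,X_k).$$
Thus $L_k$ is the total path length of the $L$-tree of Bharath et al. (2017).

*Moment condition.* We use the condition
$$E\,d(X_1,X_2)^n<\infty\quad\text{for every } n. \tag{M}$$
Every bounded tree satisfies it, and so does almost every realization of the CRT.

*The CRT.* The subtree of the CRT spanned by the root and $k$ sampled leaves has a uniformly distributed labelled binary shape. Independently of the shape, its $2k-1$ edge lengths have density proportional to $l e^{-l^2/2}$, where $l$ is their sum (Aldous, 1993). The $L_k$ are the arrival times of a Poisson process of rate $t\,dt$, so $L_k^2$ is $\chi^2_{2k}$.

## 3. Total path lengths of rooted trees

**Theorem 1.** *Let $T$ and $T'$ be rooted measured trees, with $T$ satisfying (M). If $E L_k^n=E (L_k')^n$ for all $k,n\ge1$, then $T$ and $T'$ are isomorphic. In particular, the one-dimensional distributions of the $L_k$ determine $T$.*

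Hence the total path length loses nothing about an individual rooted tree, provided $k$ is allowed to vary.

The proof cuts the tree at Poisson points, as in Aldous and Pitman (1998). This converts the law of the sampled length into the law of the mass cut off. The Taylor coefficients of the latter, in the cutting rate, are Schwartz distributions whose supports record the masses of subtrees. We first separate the branches at the root, by attaching to each a zero in a non-Archimedean field. We then identify simultaneously all subtrees hanging from the heavy path of a branch, even when they are dense along it. Each round halves the masses that remain to be identified.

## 4. Total path lengths of unrooted trees

Without a root, one-dimensional distributions are insufficient even for finite trees (Lin, 2026, Appendix B.1). The joint distribution is enough.

**Theorem 2.** *Let $T$ and $T'$ be unrooted measured trees, with $T$ satisfying (M). If $(W_k)_{k\ge2}$ and $(W'_k)_{k\ge2}$ have the same joint distribution, then $T$ and $T'$ are isomorphic. If $T$ has no bare arc, equality of the three-dimensional marginals suffices.*

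This is the conjecture of Greven, Pfaffelhuber and Winter for all spaces satisfying (M), including all compact ones. The second assertion applies to almost every realization of the CRT.

We root the tree at its centroid and recover the data required by Theorem 1. Several devices come from Lin's finite proof: his inclusion–exclusion formula for the gap between two spans, his way of moving the root, and his treatment of ties by deleting branches, dividing, and comparing first differing orders. The new points are the reduction to Theorem 1 by a limit at the centroid, and a substitute for total length when that length is infinite.

## 5. Tests for populations of trees

Now let the tree be random, with points sampled conditionally on it.

**Theorem 3.** *There is a law on rooted measured trees, different from that of the CRT, under which $(L_k)_{k\geq 1}$ is exactly the Poisson process of rate $t\,dt$. It can be chosen to have density between $1/2$ and $3/2$ with respect to the law of the CRT.*

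Consider any goodness-of-fit test for the CRT that uses one nested sequence of total path lengths per tree. Against this alternative its power equals its size, however many trees and leaves are sampled.

The remedy is replication within trees. Take independent samples of $p$ and $q$ trees from two laws, each concentrated on rooted trees satisfying (M). From every tree draw $R$ conditionally independent length sequences $L^{(1)},\ldots,L^{(R)}$. Enumerate the statistics
$$\exp\big(-j_1L^{(1)}_{k_1}-\cdots-j_nL^{(n)}_{k_n}\big),\qquad n,j_l,k_l\in\{1,2,\ldots\},$$
as $g_1,g_2,\ldots$, so that $g_i$ uses at most $i$ sequences. Let $\bar g_i$ and $\bar g_i'$ be the two sample means.

**Theorem 4.** *The test that rejects equality of the two laws when*
$$\sum_{i\le R}2^{-i}(\bar g_i-\bar g_i')^2>\frac1{4\alpha}\Big(\frac1p+\frac1q\Big)$$
*has level at most $\alpha$. If the laws differ, there is a finite $R_0$ such that, for $R\ge R_0$, its power tends to one as $p,q\to\infty$.*

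## 6. Discussion

Condition (M) enters through Taylor expansion in the cutting rate. We have not proved the conjecture of Greven, Pfaffelhuber and Winter for spaces in which some moment of the distance is infinite. Our use of Titchmarsh's theorem is qualitative, so it gives no bound on the sample size needed to separate two given trees. We also do not know whether a fixed number $R\ge2$ of length sequences characterizes the CRT.

---

# SUPPLEMENTARY MATERIAL

## S1. Definitions

Here $\mu$ may have any finite mass, and all trees satisfy (M). In Theorems 1 and 2, $T'$ inherits (M) from the hypothesis.

*Branches.* In a rooted tree write $|x|=d(\rho,x)$. Let $T_x$ be the tree of descendants of $x$, including $x$ and rooted there, and put $\mu_x=\mu(T_x)$. The length measure $\lambda$ gives each arc its length. It is carried by the interior points of arcs, where $\mu_x>0$. Note that $\int\mu_x\,\lambda(dx)=\int|u|\,\mu(du)$.

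The components of $T\setminus\{\rho\}$ are the *branches*. Each has positive mass and is regarded as a tree rooted at $\rho$, with no atom there. Let $\nu$ be the image of $\lambda$ under $x\mapsto\mu_x$. The largest branch mass is $\max\operatorname{supp}\nu$.

*Supports.* Let $\mathcal E$ be the ring of Laplace transforms $f(z)=\langle u,e^{-z\,\cdot}\rangle$ of compactly supported distributions $u$ on $\mathbb R$. Write $\operatorname{supp}f=\operatorname{supp}u$, and
$$\deg f=\max\operatorname{supp}f,\qquad \operatorname{gr}f=-\min\operatorname{supp}f,$$
both being $-\infty$ for $f=0$. For example, $\deg e^{-az}=\operatorname{gr}e^{az}=a$. We use two classical theorems (Hörmander, 1990, Theorems 7.3.1 and 4.3.3).

* **Paley–Wiener–Schwartz.** An entire function $f$ lies in $\mathcal E$ with support in $[a,b]$ if and only if $|f(z)|\le C(1+|z|)^N\max(|e^{-az}|,|e^{-bz}|)$ for some $C,N$.
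* **Titchmarsh–Lions.** Both $\deg$ and $\operatorname{gr}$ are additive over products.

Thus $\mathcal E$ is an integral domain, and $e^{\deg}$ and $e^{\operatorname{gr}}$ extend to non-Archimedean absolute values on its fraction field. We also need the following fact.

**(Z)** *If $f\in\mathcal E$, $\deg f\le0$, $f(0)=0$ and $f(z)=o(z)$ as $z\to+\infty$, then $f=0$.*

Indeed, $f$ has exponential type and is polynomially bounded on the left half-plane and the positive axis. By Phragmén–Lindelöf in the two remaining quadrants it is a polynomial, and hence zero.

*The transform of a rooted tree.* Let $L(z)$ be the length spanned by the root and a Poisson sample of intensity $z\mu$. Independently, cut the tree at a Poisson process of intensity $s\lambda$, and let $Y(s)$ be the mass separated from the root. The probability that no sample point is separated from the root is
$$\Phi_T(s,z)=E e^{-sL(z)}=Ee^{-zY(s)}. \tag{1}$$
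Transforms multiply when trees are glued at their roots. We write $\Phi_T$ also for the formal Taylor series in $s$:
$$\Phi_T=1+\sum_{n\ge1}\phi_n s^n,\qquad \phi_n(z)=\frac{(-1)^n}{n!}EL(z)^n,\qquad \log\Phi_T=\sum_{n\ge1}\kappa_ns^n .$$
In Section S2.1, equality of transforms means equality of these series. The hypothesis of Theorem 1 gives $\Phi_T=\Phi_{T'}$.

## S2. Technical details and proofs

### S2.1 Rooted trees

**Lemma 1.** *Let $T$ have total mass $M$ and largest branch mass $m>0$.*

*(a) We have $\phi_n\in\mathcal E$ and $\operatorname{supp}\phi_n\subset[0,\min(M,nm)]$. Moreover $\phi_1$ determines $\nu$, and $\deg\phi_1=m$.*

*(b) The coefficient $\kappa_n$ is countably additive over branches and has support in $[0,nm]$. For $z\ge0$ we have $|\kappa_n(z)|\le C_nz\int|u|^n\mu(du)$, and $\kappa_n(z)=o(z)$ as $z\to+\infty$.*

*(c) If $\Phi_T\ne\Phi_{T'}$, the first nonzero coefficient $\psi$ of $\Phi_T-\Phi_{T'}$ satisfies $\psi(0)=0$, $\psi(z)=o(z)$ and $\deg\psi>0$.*

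*Proof.* (a) Let $I_x$ indicate that the sample meets $T_x$, so that $L(z)=\int I_x\,\lambda(dx)$. Then
$$EL(z)^n=\int\prod_y(1-e^{-z\mu_y})\,\lambda(dx_1)\cdots\lambda(dx_n),$$
where $y$ runs over the points of $\{x_1,\ldots,x_n\}$ that have no strict descendant in this set. Their masses $\mu_y$ sum to at most $\min(M,nm)$. Finiteness at $z=1$ shows that $\prod_y\mu_y$ is integrable. Since $|1-e^{-zq}|\le|z|q\max(1,|e^{-zq}|)$, the integral is entire and obeys the required bound. Finally, $\phi_1(z)=\int(e^{-zq}-1)\,\nu(dq)$.

(b) Let $L^t$ be the part of $L(z)$ above height $t$. It is absolutely continuous in $t$, with derivative $-\sum_{|x|=t}I_x$. The samples in the disjoint trees $T_x$, $|x|=t$, are independent. Hence, coefficientwise and for almost every $t$,
$$\frac{\partial}{\partial t}\log Ee^{-sL^t}=s\sum_{|x|=t}\frac{\Phi_{T_x}-e^{-z\mu_x}}{\Phi_{T_x}}.$$
Integrating over $t$ gives
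$$\log\Phi_T=-s\int\big(1-e^{-z\mu_x}/\Phi_{T_x}\big)\,\lambda(dx),$$
which proves additivity.

Let $n\ge2$, and let $N$ be Poisson with mean $v=z\mu_x$. By Hölder's inequality, the coefficient of $s^{n-1}$ in $1/\Phi_{T_x}$ is bounded by a constant times the $(n-1)$th moment of the length sampled in $T_x$. That moment is at most $\mu_x^{-1}EN^{n-1}\int_{T_x}|u|^{n-1}\mu(du)$. Therefore
$$\frac{|\kappa_n(z)|}{z}\le C\int\frac{e^{-v}EN^{n-1}}{v}\int_{T_x}|u|^{n-1}\mu(du)\,\lambda(dx).$$
The fraction inside is bounded and tends to zero as $v\to\infty$. Without it the double integral equals $\int|u|^n\mu(du)$. This gives both estimates, by dominated convergence. For $n=1$ they follow from the formula for $\phi_1$. The support bound follows from (a), since $\kappa_n$ is a combination of products of $\phi_j$ whose indices sum to $n$.

(c) If $\psi$ is the coefficient of $s^n$, then $\psi=\kappa_n-\kappa_n'$. Apply (b) and (Z). ∎

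**Proposition 1.** *If $\Phi_T=\Phi_{T'}$, the branches of $T$ and $T'$ can be paired so that paired branches have equal masses and equal transforms.*

*Proof.* Let $\mathbb K$ be the completion of the fraction field of $\mathcal E$ under $\|f\|=e^{\deg f}$. By Lemma 1(a), every transform has bounded coefficients. It can therefore be evaluated at any $\sigma\in\mathbb K$ with $\|\sigma\|<1$, and evaluation respects products.

The trees have the same largest branch mass $m=\deg\phi_1$, unless neither has a branch. Let $S$ be a branch of $T$ of mass $m$. Its coefficients satisfy $\|\phi_n\|\le\|\phi_1\|=e^m$. Thus
$$\sigma\mapsto-\phi_1^{-1}\Big(1+\sum_{n\ge2}\phi_n\sigma^n\Big)$$
is a contraction of the ball $\|\sigma\|\le e^{-m}$. Its fixed point satisfies $\|\sigma\|=e^{-m}$ and $\Phi_S(\sigma)=0$. It follows that $\Phi_{T'}(\sigma)=\Phi_T(\sigma)=0$.

The branches of $T'$ lighter than $m$ have masses at most some $m'<m$. The transform of their union does not vanish at $\sigma$, because for $n\geq1$ its $n$th term has norm at most $e^{n(m'-m)}<1$. So $\Phi_{S'}(\sigma)=0$ for one of the finitely many branches $S'$ of mass $m$.

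Suppose $\Phi_S-\Phi_{S'}=\sum_{j\ge n}\psi_js^j$ with $\psi_n\ne0$. By parts (c) and (a) of Lemma 1,
$$\|\psi_n\sigma^n\|>e^{-nm}\ge\|\psi_j\sigma^j\|\qquad(j>n).$$
The series then cannot vanish at $\sigma$, a contradiction. Hence $\Phi_S=\Phi_{S'}$.

Cancel these factors and repeat. Only finitely many branches exceed any positive mass, so every branch is eventually paired. ∎

Let $S$ be a branch of mass $m$. Its *spine* is the closure of $\{x:\mu_x>m/2\}$. This is an arc from the root, of length $H=\nu((m/2,m])\in(0,\infty)$. Let $x_y$ be its point at height $y$.

For $y<H$, let $S^y$ be the branch of $S_{x_y}$ containing $x_H$, and let $a(y)>m/2$ be its mass. The function $a$ is nonincreasing, right-continuous and determined by $\nu$. For $y>0$ we have $\mu_{x_y}=a(y-)$.

The *bush* $B_y=S_{x_y}\setminus S^y$, rooted at $x_y$, has mass $a(y-)-a(y)$, and $B_0$ is trivial. Put $B_H=S_{x_H}$. Every branch of every bush has mass at most $m/2$.

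**Proposition 2.** *If two branches satisfy $\Phi_S=\Phi_{S'}$, then they have the same $H$ and $a$, and $\Phi_{B_y}=\Phi_{B'_y}$ for all $y\le H$.*

*Proof.* The first assertion follows from Lemma 1(a). Let $G_y$ be the transform of the tree obtained by gluing the bushes $B_u$, $u\le y$, at their roots. Put $R_y=\Phi_{S^y}$ for $y<H$, and $R_H=1$. Conditioning in (1) on the lowest cut of the spine gives
$$\Phi_S=\int_0^y se^{-su-za(u)}G_u\,du+e^{-sy}G_yR_y. \tag{2}$$
By (2) at $y=H$, it is enough to treat the bushes below height $H$.

Suppose that some of these have different transforms, and let $n$ be the least order of a difference. Let $\beta_u$ be the coefficient of $s^n$ in $\Phi_{B_u}-\Phi_{B_u'}$. By additivity of the $\kappa_j$,
$$G_y-G_y'=s^n\psi_y+O(s^{n+1}),\qquad\psi_y=\sum_{u\le y}\beta_u\qquad(y<H).$$
If $\beta_u\neq0$, then $0<\deg\beta_u\le a(u-)-a(u)$. Since the jumps of $a$ are summable, $q=\max_u\deg\beta_u>0$ is attained, at finitely many heights. Fix $y$ to be the lowest of them.

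We have $\deg\psi_y=q$. Indeed, by Lemma 1(b) the bushes lighter than $q/(2n)$ together contribute degree at most $q/2$. Each of the finitely many other bushes below $y$ contributes degree less than $q$.

Subtracting the two versions of (2) gives
$$(G_y-G'_y)R_y+G'_y(R_y-R'_y)=-s^{n+1}A+O(s^{n+2}),\qquad A=\int_0^ye^{-za(u)}\psi_u\,du.$$
Thus $R_y-R_y'=-s^n\psi_y+O(s^{n+1})$. Writing $[s^j]$ for a coefficient, the next order reads
$$-A=[s^{n+1}](G_y-G_y')+[s^{n+1}](R_y-R_y')+\psi_y\cdot[s^1](R_y-G_y').$$
The bushes up to height $y$ have total mass at most $m-a(y)<a(y)$. So the first two terms have degree at most $a(y)$, and $[s^1](R_y-G'_y)$ has degree exactly $a(y)$. Therefore $A\in\mathcal E$ is nonzero, and
$$\deg A=a(y)+q\le a(y-).$$

It follows that $f=e^{za(y-)}A$ has $\deg f\le0$. Also $a(u)\ge a(y-)$ for $u<y$, so Lemma 1(b) and dominated convergence give $f(0)=0$ and $f(z)=o(z)$. By (Z), $A=0$, a contradiction. ∎

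**Proof of Theorem 1.** Pair the branches by Proposition 1 and identify their spines by height. By Proposition 2 this preserves $x\mapsto\mu_x$, and corresponding bushes have equal transforms. Repeat within each pair of bushes.

After $j$ rounds the remaining branches have mass at most $2^{-j}$, so every point with $\mu_x>0$ is eventually reached. We obtain a root-preserving isometry between dense subtrees, which extends to $T\to T'$. Together with the empty set, the sets $T_x$ with $\mu_x>0$ form a $\pi$-system. Countably many of them separate points, so they generate the Borel sets. Hence the isometry preserves $\mu$. ∎

### S2.2 Unrooted trees

Let $T,T'$ be as in Theorem 2, and not single points. Call a quantity *known* if it agrees for the two trees, and write $\delta$ for the difference of its two values.

*Sides.* For $\lambda$-almost every $x$, the set $T\setminus\{x\}$ has two components, called the *sides* at $x$. Let $\Lambda$ be the measure on sides that selects $x$ by $\lambda$ and counts both. The side opposite to $A$ is $\bar A$.

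For a Borel set $A$ put
$$\mathcal L_A(f)=\int_{A^j}f(W_1,\ldots,W_j)\,d\mu^j\quad(j\ge1),\qquad \langle g\rangle_A=\sum_{k\ge1}\frac{z^k}{k!}\int_{A^k}g(Q)\,\mu^k(dQ).$$
Inside the brackets, $w=w(Q)$, and $d_x$ is the distance from $x$ to the span of $Q$. Set $U_A=\langle e^{-sw}\rangle_A$. For a side $A$ at $x$, set
$$J(A)=\langle(1-sd_x)e^{-s(w+d_x)}\rangle_A .$$
The next lemma is a continuum form of Lin (2026, Lemmas 3.1 and 3.2).

**Lemma 2.** *For bounded $f$, the images of $\mathcal L_A(f)\,\Lambda(dA)$ and $\mathcal L_A(f)J(\bar A)\,\Lambda(dA)$ under $A\mapsto\mu(A)$ are determined by $\mathcal L_T$. Any linear relation among the $\mathcal L_T$ of finitely many trees of equal mass passes to these images.*

*Proof.* Let $P$ be the first $j$ sample points, $Q$ the next $k$, and $D$ the distance between their spans. Then $D$ is the length common to the paths from the points of $Q$ to the span of $P$. By inclusion–exclusion,
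$$D=\sum_{Q_0\subset Q}(-1)^{|Q_0|+1}w(P\cup Q_0).$$
Consider the integral of $f(W_1,\ldots,W_j)\,e^{-s(W_{j+k}-W_j)}D$ against $\mu^{j+k}$. By symmetry in $Q$ we may replace $D$ by $\sum_{i=0}^k(-1)^{i+1}\binom kiW_{j+i}$. The integral is therefore a linear functional of $\mathcal L_T$.

When $D>0$ we have $W_{j+k}-W_j=w(Q)+D$. Also
$$De^{-sD}=\int_0^D(1-su)e^{-su}\,du. \tag{3}$$
Parametrize the arc between the spans by $u=d_x$. The integral becomes $\int\mathcal L_A(f)J_k(\bar A)\,\Lambda(dA)$, where $J_k$ is the coefficient of $z^k/k!$ in $J$, and it converges absolutely.

Appending to $P$ a further $i$ points that $f$ ignores inserts the factor $\mu(A)^i$. Moments determine a finite signed measure on a bounded interval, which gives the second image. For the first, take $s=0$ and $k=1$, and divide by $\mu(\bar A)$. ∎

In particular, the images of $\Lambda(dA)$, $U_A\Lambda(dA)$ and $J(A)\Lambda(dA)$ are known. These three require only three-dimensional marginals.

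*The centroid.* Root $T$ at a point $c$ whose branches all have mass at most $1/2$. To find one, start from any root and take the far end of the arc $\{\mu_x>1/2\}$. Do the same for $T'$. Let $m\le1/2$ be the largest branch mass. The image of $\Lambda$ is $\nu$ plus its reflection about $1/2$, so $m$ and $\nu(\{m\})$ are known.

For a union $A$ of branches, with or without $c$, define
$$F_A=1+\langle e^{-s(w+d_c)}\rangle_A=e^{z\mu(A)}\Phi_A,\qquad \Delta_A=U_A-F_A+1,\qquad K_A=\langle d_ce^{-s(w+d_c)}\rangle_A.$$
By Theorem 1 it suffices to show that $F_T$, or just its Taylor series in $s$, is known.

Integrating along the arc from $c$ to the span of $Q$, and using (3) for the last identity, gives
$$\Delta_A=s\int_A(e^{z\mu_x}\Phi_{T_x}-1)\,\lambda(dx),\qquad K_A=\int_Ae^{-s|x|}(e^{z\mu_x}\Phi_{T_x}-1)\,\lambda(dx),$$
$$K_T=\int_{c\notin A}J(A)\,\Lambda(dA). \tag{4}$$
Thus $\Delta$ and $K$ are additive over branches. By (1), $|e^{z\mu_x}\Phi_{T_x}-1|\le|z|\mu_x\max(1,|e^{mz}|)$. By Jensen's inequality, $\Phi_A\ge e^{s\kappa_1}=e^{-o(z)}$ as $z\to+\infty$. Hence for each fixed $s\ge0$,
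$$\operatorname{gr}\Delta_A\le m,\qquad\operatorname{gr}K_A\le m,\qquad\operatorname{gr}F_A=\mu(A). \tag{5}$$
Since $U_T$ is known, $\operatorname{gr}\delta F_T\le m$. We record two further facts for fixed $s$.

**(Z′)** *A linear combination of functions $F_A$, from either tree, that has $\operatorname{gr}\le0$ and vanishes at $z=0$ is zero.* Indeed, by (1) it is the transform of a finite signed measure on $(-\infty,0]$. This measure is concentrated at $0$ and has total mass zero.

**(F)** *If $F_A$ is known and $\mu(A)\ge m$, then $F_T$ is known.* Indeed, $\delta F_T=F_A\,\delta F_{T\setminus A}$, so (Z′) applies to $\delta F_{T\setminus A}$.

**Proof of Theorem 2.**

**Step 1: the case $\nu(\{m\})=0$.** Let $N_\eta=\{x:\mu_x>m-\eta\}$ for small $\eta>0$. This set contains the ancestors of each of its points, and $0<\lambda(N_\eta)\to0$. So it shrinks to $c$.

The sides at its points are those with mass in $(m-\eta,1-m+\eta)$. Integrating $J(A)-U_A$ over them gives the known quantity
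$$\int_{N_\eta}\big\langle\big((1-sd_x)e^{-sd_x}-1\big)e^{-sw}\big\rangle_T\,\lambda(dx).$$
Here we have included the samples that meet both sides of $x$, since for them $d_x=0$ and the integrand vanishes.

Divide by $\lambda(N_\eta)$ and let $\eta\to0$. The limit is $-\Delta_T-sK_T$. By (4), $K_T$ is the integral of $J$ over sides of mass at most $m$, so it is known. Hence $\Delta_T$ and $F_T$ are known.

An atom of $\nu$ at $m$ requires a bare arc, so this also proves the second assertion of the theorem.

*Stems.* From now on $\nu(\{m\})>0$. The set $\{x:\mu_x=m\}$ consists of initial arcs, called *stems*, of some branches $S_1,\ldots,S_r$ of mass $m$. Let $t_i>0$ be their lengths and $y_i=e^{-st_i}$. If $m=1/2$, the centroids form an arc. We then take $c$ at one end of it, so that $r=1$.

For $E\subset\{1,\ldots,r\}$ write
$$C_E=T\setminus\bigcup_{i\in E}S_i,\qquad V_E=F_{C_E},\qquad t_E=\prod_{i\in E}t_i,\qquad F_i=F_{S_i}.$$
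Let $\Gamma=C_{\{1,\ldots,r\}}$, of mass $\gamma=1-rm$.

By (3), the integrals of $J$ along stem $i$, over the sides away from $c$ and the sides containing $c$, are respectively
$$J_i^+=(1-y_i^{-1})K_{S_i}+t_iy_i^{-1}(F_i-1),\qquad J_i^-=(y_i-1)K_{C_i}+t_iy_i(V_i-1).$$
Consequently
$$y_iJ_i^++J_i^--(y_i-1)K_T=t_i(F_i-1)+t_iy_i(V_i-1). \tag{6}$$
A sample meeting both $S_i$ and $C_i$ spans $c$, so
$$(F_i-1)(V_i-1)=U_T-U_{S_i}-U_{C_i}. \tag{7}$$

Suppose $(|E|+2)m<1$. In the tree $C_E$, every side containing $c$ has mass greater than $m$. The sides of mass $m$ are therefore exactly the outer sides along the remaining stems. Lemma 2 then provides linear maps, the same for both trees, taking $\mathcal L_{C_E}$ to each of
$$\sum_{i\notin E}t_i\mathcal L_{C_{E\cup i}},\qquad\sum_{i\notin E}t_i\mathcal L_{S_i},\qquad\sum_{i\notin E}\big[(y_i-1)K_{C_{E\cup i}}+t_iy_i(V_{E\cup i}-1)\big]\mathcal L_{S_i}. \tag{8}$$
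Iterating the first shows that $\sum_{|E|=j}t_E\mathcal L_{C_E}$ is known whenever $(j+1)m<1$.

**Step 2: each tree has one stem.** Its length $t_1$ is known. So are $J_1^++J_1^-$ and $U_{S_1}+U_{C_1}$, from the sides of mass $m$ or $1-m$, and $K_T-J_1^+$, from the sides of mass less than $m$.

By (6) and (7), the sum and the product of $(F_1-1)/y_1$ and $V_1-1$ are known. So is the unordered pair, since $\mathbb R[[s,z]]$ is an integral domain. This pair gives the masses and transforms of the two trees left when the stem is deleted, rooted at its ends. Theorem 1 determines both trees, and hence $T$.

This settles $m=1/2$. Assume from now on that $m<1/2$.

**Step 3: each tree has $r\ge2$ stems, all of the same length $t$.** Put $X=\sum_iF_i$ and $Y_j=\sum_{|E|=j}V_E$. Since $U_T$ and $\sum_iU_{S_i}$ are known, $\delta\Delta_T=-\delta F_T$ and $\delta\sum_i\Delta_{S_i}=-\delta X$. Additivity of $\Delta$ then gives
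$$\delta Y_j=\binom rj\delta F_T-\binom{r-1}{j-1}\delta X\qquad\text{if }(j+1)m<1. \tag{9}$$
Summing (6) over $i$ gives $\delta Y_1=-e^{st}\delta X$. With (9) this yields
$$r\,\delta F_T=(1-e^{st})\,\delta X. \tag{10}$$
It remains to prove $\delta X=0$. If $\gamma=0$, then $\Delta_T=\sum_i\Delta_{S_i}$, so $\delta F_T=\delta X$, and (10) forces both to vanish.

If $\gamma>0$, then (9) applies to $Y_{r-1}=F_\Gamma X$. Together with (10) it shows that $(F_\Gamma+r-2+e^{st})X$ is known. Suppose that $F_\Gamma$ or $X$ differs as a series. At the first order where either does, write the differences as $e^{\gamma z}\psi$ and $e^{mz}\chi$. Then
$$\big(1+(r-1)e^{-\gamma z}\big)\chi=-r\psi.$$
By Lemma 1, $\deg\psi\le\gamma$, $\psi(0)=0$ and $\psi(z)=o(z)$. Hence $\chi$ satisfies the hypotheses of (Z). So $\chi=\psi=0$, a contradiction.

To separate unequal stems we need the substitute for total length. For a set $A$ of positive mass put $Z_A(z)=e^{-z\mu(A)}U_A(1,z)$. Let $\ell(A)$ be the sequence $(-\log Z_A(n))_{n\ge1}$, taken modulo sequences that tend to zero along a fixed free ultrafilter. Such classes form a vector space containing $\mathbb R$.

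**Lemma 3.** *(a) We have $\ell(T)=\ell(C_i)+\ell(S_i)+t_i$. If $\gamma=0$, then also $\ell(T)=\sum_i(\ell(S_i)+t_i)$.*

*(b) Suppose $\sum_\alpha c_\alpha\mathcal L_{A_\alpha}=0$ for finitely many sets of equal mass, in either tree. Then the sum over those $\alpha$ with any given value of $\ell(A_\alpha)$ also vanishes.*

*Proof.* We have $Z_A(z)=E[e^{-w(Q)};Q\ne\emptyset]$ for a Poisson sample $Q$ in $A$, and $Z_A(z)=e^{-o(z)}$ by Jensen's inequality. Tilt the law of $Q$ by $e^{-w(Q)}1_{\{Q\neq\emptyset\}}$. Any fixed subset of $A$ with positive mass is still missed with exponentially small probability. So, under the tilt, $d_x\to0$ in probability for each $x$ in the closed span of the support of $\mu|_A$.

(a) For $S_i$ this closed span contains the far end of the stem. For $C_i$ it contains $c$, because $\mu(C_i)>m$. Thus the extra length needed to join independent tilted samples in $S_i$ and $C_i$ tends to $t_i$. Samples missing either set contribute negligibly, so $Z_T/(Z_{S_i}Z_{C_i})\to e^{-t_i}$. The second identity follows in the same way from $r$ samples.

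(b) Apply the relation to $f(W_1,\ldots,W_j)e^{-W_{j+k}}$, and sum over $k\ge1$ with Poisson weights of mean $z\mu(A_\alpha)$. Adding $j$ fixed points of the support to a tilted sample changes its length by $o(1)$ in probability. Hence
$$\sum_\alpha c_\alpha Z_{A_\alpha}(z)\big(\mathcal L_{A_\alpha}(f)+o(1)\big)=0.$$
Let $\theta_\alpha\in[0,1]$ be the ultrafilter limit of $Z_{A_\alpha}/\max_\beta Z_{A_\beta}$. We obtain $\sum c_\alpha\theta_\alpha\mathcal L_{A_\alpha}=0$, and by iteration $\sum c_\alpha\theta_\alpha^n\mathcal L_{A_\alpha}=0$ for every $n$. Letting $n\to\infty$ isolates the indices with $\theta_\alpha=1$, which form a level set of $\ell$. Remove them and repeat. ∎

**Step 4: classes of stems.** Put $b_i=\ell(T)-\ell(C_i)=\ell(S_i)+t_i$. By (8) and Lemma 3, the values taken by $b_i$ are known, as is $\sum t_i\mathcal L_{C_i}$ over the stems with each value. The same holds for $\ell(S_i)$ and $\sum t_i\mathcal L_{S_i}$.

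If the $b_i$ are not all equal, group the stems into *classes* by $b_i$. Otherwise group them by $\ell(S_i)$. In that second case $t_i$ is a known constant on each class, so the class sizes are known. If there is just one class, Step 2 or Step 3 applies. Assume there are at least two.

Fix $s\ge0$ and put $\xi_i=t_i/F_i$ in the fraction field of $\mathcal E$, so that $\operatorname{gr}\xi_i=-m$. In the ring $\{\operatorname{gr}\le0\}$ consider the ideal $\mathfrak a=\{\operatorname{gr}\le m-1\}$. Let $e_j$ denote the $j$th elementary symmetric function. We claim that
$$e_j(\xi_I)\text{ is known modulo }\mathfrak a,\text{ for every class }I\text{ and every }j\ge1. \tag{11}$$
Consider
$$N_j=\sum_{i\in I}\ \sum_{|E|=j-1,\ i\notin E}t_it_EV_{E\cup i}=F_T\sum_{i\in I}\xi_i\,e_{j-1}(\xi_l:l\ne i).$$
If $(j+1)m<1$, then $N_j$ is known up to an error with $\operatorname{gr}\le m$, as follows.

* For classes defined by $b_i$, apply the first map of (8) $j-1$ times to $\sum_{i\in I}t_i\mathcal L_{C_i}$, and use (5) to pass from $U$ to $F$.
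* For classes defined by $\ell(S_i)$, apply the first map $j-1$ times to $\mathcal L_T$, and then the third map. Isolate the class by Lemma 3(b), evaluate at $f=1$, divide by the known constant $y_i$, and use (5).

Since $\operatorname{gr}F_T=1$ and $\operatorname{gr}\delta F_T\le m$, the ratio $N_j/F_T$ is known modulo $\mathfrak a$. If $(j+1)m\ge1$, this ratio lies in $\mathfrak a$ anyway.

Summing over classes gives $j\,e_j(\xi_1,\ldots,\xi_r)$. Dividing $\sum_j\tau^{j-1}N_j/F_T$ by $\prod_l(1+\tau\xi_l)$, as formal series in $\tau$, gives $\sum_{i\in I}\xi_i/(1+\tau\xi_i)$. Newton's identities now prove (11).

Next we find a class with the same size $k$ in both trees and with $2km\le1$. Let $k$ be the least size of a class in either tree, so that $2km\le1$. For $j\le|I|$, the function $F_Te_j(\xi_I)$ is a positive combination of the $V_E$ with $|E|=j$, so $\operatorname{gr}e_j(\xi_I)=-jm$. If $(k+2)m<1$, then (11) with $j=k+1$ shows that a class of size $k$ in one tree has size $k$ in the other. Otherwise $2k\le1/m\le k+2$, which leaves two possibilities.

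* If $k=2$, then $m=1/4$, and both trees have two classes of size two.
* If $k=1$, each tree has at most three stems. Some class is a singleton in both, unless the sizes are $(1,2)$ in one tree and $(2,1)$ in the other. In that event $\gamma=0$, and the classes are defined by two values $b\ne\tilde b$. Lemma 3(a) gives $b+2\tilde b=2b+\tilde b$, which is impossible.

**Step 5: conclusion.** Let $I$ be the class just found.

*Suppose $k\ge2$.* By (11) at $s=0$, both $\sum_{i\in I}t_i$ and $t_I$ are known. Set
$$\Theta=\frac{e_1(\xi_I)}{e_k(\xi_I)}=t_I^{-1}\sum_{i\in I}t_i\prod_{l\in I\setminus i}F_l.$$
By (11), $\operatorname{gr}\delta\Theta\le2km-1\le0$, so $\Theta$ is known by (Z′). Now $N_1=t_I\Theta V_I$, while $\operatorname{gr}\delta N_1\le m\le\operatorname{gr}\Theta$. Hence $V_I$ is known by (Z′), and (F) applies.

*Suppose $k=1$ and $m\le1/3$.* Write $I=\{i\}$. Then $t_i$ is known, and (11) gives $\operatorname{gr}\delta F_i\le3m-1\le0$. Apply (Z′) and (F).

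*Suppose $k=1$ and $m>1/3$.* Both trees have two singleton classes, with known lengths $t_1,t_2$. By Step 3 we may assume $t_1\ne t_2$. Since $F_\Gamma=F_T\xi_1\xi_2/(t_1t_2)$, (11) gives $\operatorname{gr}\delta F_\Gamma\le0$, so $F_\Gamma$ is known. By (7), so is
$$t_1(F_1-1)(F_\Gamma F_2-1)+t_2(F_2-1)(F_\Gamma F_1-1).$$
Suppose $F_1$ or $F_2$ differs as a series. At the first order where either does, write the differences as $e^{mz}\psi_1$ and $e^{mz}\psi_2$. Then
$$(t_1+t_2)e^{mz}(\psi_1+\psi_2)=(t_2+t_1e^{-\gamma z})\psi_1+(t_1+t_2e^{-\gamma z})\psi_2.$$
By Lemma 1, the left side has degree at most $0$, while the right side vanishes at $0$ and is $o(z)$. Both vanish by (Z). Thus $\psi_2=-\psi_1$ and $(t_2-t_1)(1-e^{-\gamma z})\psi_1=0$. Since $\gamma>0$, this forces $\psi_1=\psi_2=0$, a contradiction. Hence $F_T=F_\Gamma F_1F_2$ is known as a series, and Theorem 2 is proved. ∎

### S2.3 Populations of trees

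**Proof of Theorem 3.** Sample from the CRT $k$ ordinary leaves and $N$ special leaves. Let $\tau$ be the shape spanned by the root and the special leaves. In the shape spanned by all $k+N$ leaves, let $n_i$ be the number of edges on the path from ordinary leaf $i$ to the span of the root and the earlier ordinary leaves.

Edge lengths are exchangeable and independent of the shape. So the conditional law of $(L_1,\ldots,L_k)$ given the shape depends only on $\mathbf n=(n_1,\ldots,n_k)$.

We count the labelled shapes with given $\mathbf n$ and given labelled $\tau$, revealing the $k$ paths in order. A *slot* is an unrevealed edge adjacent to the revealed part. Initially the root edge is the only slot, and the number $v$ of slots at each stage is determined by $\mathbf n$. A slot is *marked* if a special leaf lies above it. If $C$ branch points of $\tau$ have been revealed, the marked slots correspond to the $C+1$ edges of $\tau$ leading from a revealed vertex to an unrevealed one.

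Path $i$ can be chosen in three ways.

* It starts at an unmarked slot. There are $v-C-1$ choices.
* It starts at a marked slot and leaves $\tau$ before the next branch point. One of its $n_i-1$ new slots is marked, giving $(C+1)(n_i-1)$ choices.
* It passes $c\ge1$ new branch points of $\tau$ and then leaves $\tau$. Given the edge of $\tau$ from which it exits, there are $\binom{n_i-1}{c+1}$ choices for the new marked slots.

At the end every slot must be marked, that is $v=C+1$, and $\tau$ then determines the rest of the shape.

Only the choice of exit edges in the third case depends on $\tau$. Let $p_\tau(\mathbf c)$ be the number of ways to choose successive exit edges passing $c_1,c_2,\ldots$ new branch points. The count has the form
$$\sum_{\mathbf c}\alpha(\mathbf n,\mathbf c)\,p_\tau(\mathbf c),$$
where $\alpha$ does not depend on $\tau$, and $\mathbf c$ ranges over the compositions of $0,1,\ldots,N-1$. There are $2^{N-1}$ such compositions, whatever the value of $k$.

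The number of unlabelled rooted binary shapes with $N$ leaves has exponential growth rate $2.483\ldots$ (Otter, 1948). For large $N$ there is therefore a nonzero function $h$ on these shapes such that $|h|\le1/2$ and $E[h(\tau)p_\tau(\mathbf c)]=0$ for all $\mathbf c$. Then $E[h(\tau)\mid\mathbf n]=0$ for every $k$.

Put $\Psi(T)=E[h(\tau)\mid T]$. By conditional independence, for every $k$ and bounded $f$,
$$E[\Psi(T)f(L_1,\ldots,L_k)]=E[h(\tau)f(L_1,\ldots,L_k)]=0.$$
So $1+\Psi$ is a probability density that leaves the law of $(L_k)$ unchanged.

It remains to show that $\Psi$ is not almost surely zero. If it were, we would have $E[h(\tau)\mid\sigma]=0$ for every shape $\sigma$ of the ordinary leaves. Given $\sigma$, the special leaves are attached successively to uniformly chosen edges.

Fix a shape $\tau_0$ with $N$ leaves and a probability vector $(\pi_1,\ldots,\pi_N)$ with positive entries. Obtain $\sigma$ by replacing leaf $j$ of $\tau_0$ by a comb with $\lfloor\pi_jM\rfloor$ leaves. As $M\to\infty$, the special leaves fall independently into the combs with probabilities $\pi_j$, and those in one comb span a comb. So $E[h(\tau)\mid\sigma]$ tends to a homogeneous polynomial in $\pi$ whose coefficient of $\pi_1\cdots\pi_N$ is $N!\,h(\tau_0)$. This polynomial vanishes on the simplex, hence identically. Thus $h=0$, a contradiction. ∎

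**Proof of Theorem 4.** Each $g_i$ takes values in $[0,1]$. Under the null hypothesis the test statistic therefore has mean at most $(1/p+1/q)/4$, and Markov's inequality gives the level.

Rooted measured trees form a Polish space in the Gromov-weak topology (see Löhr, Voisin and Winter, 2015). The map
$$\theta(T)=\big(E[e^{-jL_k}\mid T]\big)_{j,k\ge1}$$
is Borel. By Theorem 1 it is injective on the Borel set defined by (M). By the Lusin–Souslin theorem, different laws of $T$ give different laws of $\theta(T)$.

The coordinates of $\theta(T)$ are bounded, and their mixed moments are exactly the numbers $Eg_i$. If the two laws differ, some $Eg_{R_0}$ therefore differs between them. For $R\ge R_0$, the statistic is at least $2^{-R_0}(\bar g_{R_0}-\bar g'_{R_0})^2$. This converges in probability to a positive constant, while the threshold tends to zero. ∎
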